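# Deterministic Graphical Games and Single-Source Bottleneck Paths with $O(m\log^* n)$ Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that $O(m\log^* n)$ comparisons between payoffs suffice, deterministically, to find the values of *all* vertices of a deterministic graphical game with $n$ vertices and $m$ edges, together with strategies that are optimal from every vertex. More precisely, we use $O(n\log(2+m/n)\log^* n)$ comparisons, which is $O(m)$ once $m\ge n(\log^* n)^2$. The standard method sorts the payoffs.

Through Gorbachev's reduction, we also find all bottleneck distances from a source in a directed graph with $O(m\beta(m,n))\le O(m\log^* n)$ comparisons, deterministically. For sparse graphs, the best published bound we know is the randomized $O(m\sqrt{\log n})$.

All our bounds count comparisons only. The computation that chooses the comparisons takes exponential time.

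## 1 Introduction

A *deterministic graphical game* (DGG), introduced by Washburn [12], is played by Min and Max on a directed graph $G=(V,E)$ with $n$ vertices, none of them isolated, and $m$ edges. The sinks form the set $T$ of *terminals*. Each $t\in T$ has a payoff $p(t)$ from a totally ordered set that contains a draw payoff $0$. Every other vertex belongs to one player, who picks the next edge when the play is there. The outcome is the payoff of the terminal reached, or $0$ if the play never ends. Min wants a small outcome and Max a large one. A *strong solution* consists of the value $\operatorname{val}(v)$ of every vertex and a pair of positional strategies that are optimal from every vertex.

In the *single-source bottleneck path* (SSBP) problem, we are given a directed graph with edge weights and a source $s$ that reaches all vertices. For every vertex $v$ we want an $s$–$v$ path whose heaviest edge is as light as possible.

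We write $\log x$ for $\max\{1,\log_2x\}$ and $\log^{(j)}$ for its $j$-th iterate. We put
$$\log^*n=\min\{j\ge1:\log^{(j)}n=1\},\qquad \beta(m,n)=\min\{j\ge1:\log^{(j)}n\le\max(1,m/n)\}.$$

For a single target, Gabow and Tarjan [9] find a bottleneck path in $O(m\log^*n)$ time, and Chechik, Kaplan, Thorup, Zamir, and Zwick [4] in $O(m\beta(m,n))$ expected time. For a single start vertex, a DGG can be solved in almost linear time with a linear number of comparisons [1, 2]. Gorbachev [10] refuted the linear-time algorithm for this problem claimed in [4], and reduced bottleneck paths to DGGs.

The known bounds are much weaker when all values are wanted. Andersson, Hansen, Miltersen, and Sørensen [2] obtain a strong solution after sorting the payoffs, which takes $\Theta(n\log n)$ comparisons in the worst case. For SSBP, Fibonacci heaps give $O(m+n\log n)$ time [8], and Duan, Lyu, Wu, and Xie [5] give $O(m\sqrt{\log n})$ expected time. We know of no better published bounds on the number of comparisons. An acyclic game needs at most $m$ comparisons, so the question is how much cycles can cost.

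We show that they cost at most a factor of $O(\log^* n)$. Our results are deterministic and hold in the worst case.

- A DGG can be strongly solved with $O(n\log(2+m/n)\log^*n)$ comparisons (Theorem 5.1). For sparse games this is optimal up to the factor $\log^*n$, since a game can compute a minimum.
- For every $j\ge1$, the values of any $q$ given vertices can be found with $O(jn\log(2+m/n)+q\log^{(j)}n)$ comparisons (Theorem 5.2). For fixed $j$, therefore, $O(m)$ comparisons suffice for $m/\log^{(j)}n$ start vertices at once.
- SSBP can be solved with $O(m\beta(m,n))$ comparisons (Corollary 5.3).

These are bounds on the depth of comparison trees. They do not improve any running time.

The main step splits a game with $k$ terminals into independent games with $O(\log k)$ terminals each. For bounded degree it uses $O(n)$ comparisons. We keep an interval around the value of every vertex, and we narrow intervals only where a large connected set of them shares a point. In hindsight, most answers can then be explained by giving each terminal one such point. This explanation takes only $O(n)$ bits, because each point is shared by a large connected set. Choosing comparisons by a weighted vote of all possible explanations turns the description length into a bound on the number of comparisons.

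Several ingredients come from earlier work. Splitting at thresholds and recursing on connected pieces is the approach of [5]. The vote is the weighted majority method of Littlestone and Warmuth [11], and choosing comparisons to shrink a family of candidates goes back to Fredman [7]. A recent comparison bound for set maxima [13] also combines a short description of a forest with exponential computation. Splitting full buckets at their medians is standard; see, e.g., [6]. The new ingredients are the nested paths of Lemma 2.3 and the encoding of Lemma 4.1.

Two questions remain:

> *Can every DGG be strongly solved with $O(m)$ comparisons?*

> *Can $O(m\log^*n)$ comparisons be achieved in polynomial time?*

## 2 Proper Games and Nested Paths

For $X\subseteq T$, let $\operatorname{Attr}(X)$ be the set of vertices from which Min can force the play into $X$. It is the least superset of $X$ that contains every Min vertex with some successor in the set and every Max vertex with all successors in the set.

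A game is *proper* if $\operatorname{Attr}(T)=V$ and an infinite play is worse for Min than every terminal. Given a proper game and any map $f$ from $T$ to a totally ordered set, define
$$\operatorname{val}_f(v)=\min\{\lambda\in f(T): v\in\operatorname{Attr}(\{t:f(t)\le\lambda\})\}.\tag{1}$$
Then $\operatorname{val}=\operatorname{val}_p$. The function $\operatorname{val}_f$ is monotone in $f$. At a Min vertex it equals the minimum over the successors, and at a Max vertex the maximum.

List the terminals in nondecreasing order of $f$. After each one, list the vertices that now join the attractor, in the order in which they join. We call this the *$f$-order*. In it, every Min vertex comes after some successor with the same $\operatorname{val}_f$, and every Max vertex comes after all its successors.

When the payoffs are distinct, the *class* of a terminal $t$ is the set of vertices of value $p(t)$. A *block* is a union of classes.

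**Lemma 2.1.** *In a proper game with distinct payoffs, every class is connected in the underlying undirected graph. Every block $B$ induces a proper game $G[B]$ in which the vertices keep their values.*

*Proof.* Every nonterminal has a successor of the same value that is earlier in the $p$-order. Following such successors leads to the terminal of the class, which proves connectivity.

Fix $\lambda$ and let $A=\{v\in B:\operatorname{val}(v)\le\lambda\}$. By induction along the $p$-order, $A$ is contained in the attractor of $A\cap T$ in $G[B]$. Conversely, $A$ is closed under the two attractor rules in $G[B]$. Indeed, the value of a Min vertex is at most that of each successor, and a Max vertex keeps a successor of its own value. So $A$ equals this attractor, and (1) gives the claim. ∎

The *degree* of a game is the maximum degree of its underlying undirected graph.

**Lemma 2.2.** *With $O(n)$ comparisons, a DGG can be transformed into at most two proper games with distinct payoffs, at most $n$ terminals, $O(n)$ vertices, and degree $O(1+m/n)$. Each original vertex is either found to have value $0$ or appears in one of these games with its original value. Given all values in these games, a strong solution needs no further comparisons.*

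*Proof.* Compare every payoff with $0$. Let $V^-$ be the set from which Min can force a negative terminal, and $V^+$ the set from which Max can force a positive one. All other vertices have value $0$. Max cannot leave $V^-$, and Min gains nothing by leaving it. Hence $G[V^-]$ is proper and has the original values. The same holds for $G[V^+]$ after exchanging the players and reversing the order. Break ties between payoffs by terminal index. By (1), the resulting values are correct for the original payoffs.

To reduce the degree, let $d=1+\lceil m/n\rceil$. Distribute the outgoing edges of each vertex $v$, in groups of at most $d$, along a directed path that starts at $v$ and belongs to the owner of $v$. Distribute its incoming edges likewise along a path of one-successor vertices that leads into $v$. This gives $O(n+m/d)=O(n)$ vertices and degree at most $d+2$. It does not change which original vertices lie in any attractor.

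It remains to give the strategies. In each class of $G[V^-]$, Min uses the attractor strategy of the game induced by the class, which is proper by Lemma 2.1. Max uses any move that stays in the class. On $V^+$ the roles are exchanged. At a nonterminal of value $0$, the owner moves to a vertex of value $0$.

Under Min's strategy the value never increases along a play, and every play that enters $V^-$ is finite. So the outcome is at most the value of the start vertex. The argument for Max is symmetric. ∎

The next lemma lets us trace the uncertainty about a vertex back to a single terminal.

**Lemma 2.3 (nested paths).** *Let $a$ and $b$ be maps from the terminals of a proper game to a totally ordered set. From every vertex there is a path to a terminal along which $\operatorname{val}_a$ never increases and $\operatorname{val}_b$ never decreases.*

*Proof.* At a Min vertex, move to a successor with the same $\operatorname{val}_a$ that is earlier in the $a$-order. No successor has a smaller $\operatorname{val}_b$. At a Max vertex, move to a successor with the same $\operatorname{val}_b$. No successor has a larger $\operatorname{val}_a$, and all are earlier in the $a$-order. Every move goes backward in the $a$-order, so the path reaches a terminal. ∎

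## 3 The Splitting Procedure

In this section and the next, we fix a proper game with $n$ vertices, $k\ge2$ terminals with distinct payoffs, and degree at most $\Delta$, where $\Delta\ge2$. Put $S=\lceil\log k\rceil$. Our goal is a partition into blocks with fewer than $2S$ terminals each.

**Buckets and intervals.** We maintain a sorted list of payoffs called *splitters*, initially empty. The splitters and the symbols $\pm\infty$ are the *boundaries*. Two consecutive boundaries $\sigma<\sigma'$ delimit a *bucket* $(\sigma,\sigma']$.

Every terminal has known boundaries $a(t)<p(t)\le b(t)$, initially $-\infty$ and $+\infty$. For every vertex put
$$a(v)=\operatorname{val}_a(v),\qquad b(v)=\operatorname{val}_b(v),\qquad I(v)=(a(v),b(v)].$$
These intervals can be computed without comparisons, since the order of the boundaries is known. By (1), $\operatorname{val}(v)\in I(v)$. Each interval is a union of buckets. The intervals of the terminals will only shrink, and by monotonicity so will all others.

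**Placed terminals.** The procedure declares some terminals *placed*, each at most once. The interval of a placed terminal is always a single bucket. When a bucket receives its $2S$-th placed terminal, we make the $S$-th smallest of these $2S$ payoffs a new splitter and update their $2S$ intervals. This takes $O(S)$ comparisons by linear-time selection [3].

Thus every bucket holds fewer than $2S$ placed terminals. After the first split, every bucket holds at least $S$. So there are at most $k/S$ splitters, and all splits together cost $O(k)$ comparisons.

**The overlap graph.** The *overlap graph* is the undirected graph on $V$ formed by the edges $(u,v)\in E$ with $I(u)\cap I(v)\ne\emptyset$. It only loses edges over time. It contains every edge between vertices of equal value, so its components are blocks by Lemma 2.1. A vertex is *open* if its component has at least $2S$ terminals. A vertex that stops being open never becomes open again.

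**Lemma 3.1.** *Every open vertex $v$ has a walk $v=v_0,v_1,\dots,v_r$ in the overlap graph such that $I(v_0)\subseteq I(v_1)\subseteq\dots\subseteq I(v_r)$ and $v_r$ is an unplaced terminal.*

*Proof.* If $I(v)$ contains more than one bucket, use Lemma 2.3. The interval of the last vertex also contains more than one bucket, so that terminal is unplaced.

Otherwise, let $D$ be the set of vertices reachable from $v$ in the overlap graph through vertices whose interval equals $I(v)$. If $D$ has a neighbor $u\notin D$ in the overlap graph, then $I(u)\supsetneq I(v)$. We walk through $D$ to $u$ and continue as in the first case. If there is no such neighbor, then $D$ is the whole component of $v$. It contains at least $2S$ terminals, all in one bucket, so one of them is unplaced. ∎

**Predictors and probes.** Let $[k]=\{1,\dots,k\}$. Lemma 4.1 below defines a family $\mathcal L$ of maps $T\to[k]$ that depends only on the graph. A *predictor* is a pair $(y,\ell)$ with $y\in[k]^{\lfloor k/S\rfloor}$ and $\ell\in\mathcal L$. The entry $y_i$ is a guess for the rank, among all payoffs, of the $i$-th splitter created. When there are $c$ splitters, the predictor *votes*, for terminal $t$, for bucket number
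$$1+|\{i\le c:y_i<\ell(t)\}|,$$
counted from below. Every predictor has a weight, initially $1$.

To *probe* an unplaced terminal $t$, take a weighted median $(\sigma,\sigma']$ of the votes for $t$. At least half of the weight votes for this bucket or a lower one, and at least half for this bucket or a higher one. Compare $p(t)$ with $\sigma$ and $\sigma'$.

- If $p(t)\le\sigma$, set $b(t)\leftarrow\min\{b(t),\sigma\}$. Halve the weight of every predictor that voted for this bucket or a higher one.
- If $p(t)>\sigma'$, set $a(t)\leftarrow\max\{a(t),\sigma'\}$. Halve the weight of every predictor that voted for this bucket or a lower one.
- Otherwise, set $I(t)\leftarrow(\sigma,\sigma']$ and place $t$.

At most $k$ probes place a terminal. Every other probe multiplies the total weight by at most $3/4$.

**The main loop.** Terminals collect *credits* and start with none. We repeat the following step while there is an open vertex.

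Let $(\theta,\theta']$ be the lowest bucket for which the open vertices with $a(v)\le\theta$ induce, in the overlap graph, a component $C$ with at least $S$ vertices. Such a bucket exists, because the highest one qualifies. Put
$$K=\{v\in C:b(v)>\theta\}.$$
The interval of every vertex of $K$ contains $(\theta,\theta']$.

- **Cut step**, if $|K|\le|C|/2$. For each terminal $t\in C$ with $a(t)<\theta<b(t)$, compare $p(t)$ with $\theta$ and set $a(t)$ or $b(t)$ to $\theta$ accordingly.
- **Credit step**, if $|K|>|C|/2$. For each $v\in K$, choose a walk $P_v$ as in Lemma 3.1 and give one credit to its last vertex. Then every terminal holding at least $n$ credits pays $n$ credits and is probed.

A step hands out at most $n$ credits. Hence every terminal holds fewer than $n$ credits between steps. A terminal is probed at most once per step, and only while unplaced.

**Lemma 3.2.** *After a cut step, no vertex of $C\setminus K$ is open. Consequently, there are at most $n$ cut steps, and together they use at most $2n$ comparisons.*

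*Proof.* Write $a,b$ for the bounds before the step and $\hat a,\hat b$ for those after it. The set $C\setminus K$ is nonempty, so $\theta\neq-\infty$. By the choice of the lowest bucket, before the step every connected set of open vertices with $a(v)<\theta$ has fewer than $S$ vertices.

We claim that no $v\in C$ satisfies $\hat a(v)<\theta<\hat b(v)$. Otherwise, Lemma 2.3 gives a path from $v$ to a terminal on which all vertices satisfy these inequalities. Before the step, this path lay in the overlap graph, and its vertices were open and had $a<\theta$. So it lies in $C$. Its terminal was therefore compared with $\theta$, a contradiction.

Now let $u\in C$ have $\hat b(u)\le\theta$, and let $w$ be a neighbor of $u$ in the new overlap graph. Then $a(w)\le\hat a(w)<\theta$. Hence $w\in C$, and the claim gives $\hat b(w)\le\theta$. By induction, the new component of any vertex of $C\setminus K$ consists of formerly open vertices with $a<\theta$. It thus has fewer than $S$ vertices.

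The step uses at most $|C|\le2|C\setminus K|$ comparisons, which we charge to the vertices of $C\setminus K$. ∎

## 4 A Short Description of the Answers

It remains to bound the number of probes. In this section we identify each payoff with its rank in $[k]$. A probe of $t$ *contradicts* a map $\ell:T\to[k]$ if $\ell(t)\notin I(t)$ immediately after the probe.

The next lemma does not depend on how a probe chooses its bucket. In particular, the definition of $\mathcal L$ is not circular.

**Lemma 4.1.** *There is a family $\mathcal L$ of maps $T\to[k]$, depending only on the graph, with $\log_2|\mathcal L|=O(n\log\Delta)$ and the following property. If a finite initial sequence of steps makes $N$ probes, then some $\ell\in\mathcal L$ is contradicted by at most $2k+(N+k)/4$ of them.*

*Proof.* Number the credit steps $1,\dots,J$. Let $C_j$ and $K_j$ be the sets used in step $j$, and let $I_j(v)$ be the interval of $v$ at its start. Every bucket contains a payoff. Choose a payoff $r_j$ in the bucket of step $j$, so that $r_j\in I_j(v)$ for all $v\in K_j$.

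*Labeling backward in time.* We give labels $\ell(v)$ to vertices and never change a label once given. For $j=J,J-1,\dots,1$, process step $j$ as follows.

1. If more than a quarter of $K_j$ is unlabeled, call step $j$ *selected* and give the label $r_j$ to every unlabeled vertex of $K_j$.
2. For every $v\in K_j$ that is labeled at this point, follow the walk $P_v$ of step $j$. Give every unlabeled vertex on it the label of its predecessor on the walk.

After step $j$ is processed,
$$\ell(u)\in I_j(u)\quad\text{for every labeled vertex }u.\tag{2}$$
For older labels, this holds because $I_{j+1}(u)\subseteq I_j(u)$. For labels from rule 1, it holds by the choice of $r_j$. For labels from rule 2, it holds because the intervals along each walk are nested.

For a terminal $t$, let $j(t)$ be the step during whose processing $t$ is labeled. If $t$ is never labeled, put $j(t)=0$ and $\ell(t)=1$.

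*Few probes contradict $\ell$.* Call a credit *late* if it is given to a terminal $t$ in a step $j>j(t)$. After rule 1, at least three quarters of $K_j$ is labeled, and rule 2 ensures that the ends of the corresponding walks are labeled. So at most a quarter of the credits of each step are late. Fewer than $n(N+k)$ credits are given in total. Hence at most $n(N+k)/4$ are late.

By (2), a probe of $t$ in a step $j<j(t)$ does not contradict $\ell$, since the interval after that probe contains $I_{j(t)}(t)$. There is at most one probe of $t$ in step $j(t)$. All later probes of $t$ are paid for by late credits and by the fewer than $n$ credits left after step $j(t)$. Summing over the terminals, at most $2k+(N+k)/4$ probes contradict $\ell$.

*Describing $\ell$.* In a selected step, rule 1 labels more than $|K_j|/4>|C_j|/8$ new vertices. Therefore
$$\sum_{j\text{ selected}}|C_j|\le8n.$$
Since $|C_j|\ge S$, at most $8n/S$ steps are selected. For each selected step, choose as its *root* one of the vertices that rule 1 labels in that step. The roots are distinct. We record the following.

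- The set of roots. This takes $n$ bits.
- For each root, in the order of the vertices, the label $r_j$ of its step. This takes $S$ bits per root, and at most $8n$ bits in all.
- For each root, in the same order, a walk from it in the underlying undirected graph that visits all of $C_j$ in at most $2|C_j|$ moves. It exists because $C_j$ is connected. Each move is written as the index of a neighbor. Two more bits per position say whether the walk ends there and whether rule 1 labeled this vertex in step $j$. This takes $O(n\log\Delta)$ bits in all.
- For each vertex, whether rule 2 labeled it and, if so, from which neighbor. This takes $O(n\log\Delta)$ bits.

The first three items determine all labels given by rule 1. Each pointer in the last item leads to a vertex labeled earlier, so the pointers determine the remaining labels. The record thus determines $\ell$, and it has at most $c_0n\log\Delta$ bits for an absolute constant $c_0$. Let $\mathcal L$ consist of all maps $T\to[k]$ that can be decoded in this way from a string of at most that length. ∎

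**Theorem 4.2.** *Consider a proper game with $n$ vertices, $k\ge2$ terminals with distinct payoffs, and degree at most $\Delta$, where $\Delta\ge2$. The splitting procedure partitions it into blocks with fewer than $2\lceil\log k\rceil$ terminals each, using $O(n\log\Delta)$ comparisons.*

*Proof.* The number of predictors is $H=k^{\lfloor k/S\rfloor}|\mathcal L|\le2^k|\mathcal L|$. So $\log_2H=O(n\log\Delta)$.

Consider a finite initial sequence of steps with $N\ge k$ probes. Take $\ell$ from Lemma 4.1. Let $y$ list the true ranks of the splitters created in these steps, in order of creation and padded arbitrarily. In every probe of a terminal $t$, the predictor $(y,\ell)$ votes for the bucket that contains $\ell(t)$. Its weight is therefore halved only by probes that contradict $\ell$. Comparing its weight with the total weight gives
$$2^{-2k-(N+k)/4}\le H\,(3/4)^{N-k}.$$
Since $\log_2(4/3)>2/5$, it follows that
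$$\tfrac25(N-k)\le\log_2H+2k+\tfrac14(N+k).$$
Hence $N\le(20\log_2H+53k)/3=O(n\log\Delta)$.

Every credit step hands out at least one credit, and fewer than $n(N+k)$ credits are handed out. Together with Lemma 3.2, this shows that the procedure stops. Probes use at most $2N$ comparisons, cut steps at most $2n$, and bucket splits $O(k)$. At the end no vertex is open, so the components of the overlap graph are the required blocks. ∎

## 5 All Values and Single-Source Bottleneck Paths

Given an arbitrary DGG, apply Lemma 2.2. The resulting games have $\log\Delta=O(\log(2+m/n))$. Each of them is our initial block. In a *round*, we apply Theorem 4.2 afresh to the game induced by every current block with at least two terminals. By Lemma 2.1, these games are proper and preserve all values. The blocks are disjoint, so a round costs $O(n\log(2+m/n))$ comparisons.

After $j$ rounds, every block has at most $10\log^{(j)}n$ terminals. Indeed, we start with at most $n$ terminals. If a block has at most $10x$ terminals, where $x\ge1$, then each of its parts has at most $2\log_2(10x)+1\le10\log x$.

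**Theorem 5.1.** *A DGG with $n$ vertices and $m$ edges can be strongly solved deterministically with $O(n\log(2+m/n)\log^*n)$ comparisons. This is always $O(m\log^*n)$, and it is $O(m)$ if $m\ge n(\log^*n)^2$.*

*Proof.* After $\log^*n$ rounds, every block has at most $10$ terminals. Sorting within each block takes $O(n)$ comparisons in total and determines all values by (1). Lemma 2.2 supplies the strategies. The last sentence of the theorem follows from $n\le2m$ and $\log(2+m/n)=O(\sqrt{m/n})$. ∎

**Theorem 5.2.** *For every $j\ge1$, the values of any $q$ given vertices of a DGG can be found deterministically with $O(jn\log(2+m/n)+q\log^{(j)}n)$ comparisons.*

*Proof.* Perform $j$ rounds. Then find the value of each given vertex $v$ inside its block by the median search of [1, 2], as follows. Initially all terminals of the block are candidates. Partition the candidates around their median $\lambda$. We now know which terminals of the block have payoff at most $\lambda$. By (1), this tells us whether $\operatorname{val}(v)\le\lambda$, and we keep the appropriate half of the candidates. The costs form a geometric series with sum $O(\log^{(j)}n)$. ∎

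**Corollary 5.3.** *In a directed graph with $n$ vertices and $m$ edges whose source reaches all vertices, all bottleneck distances from the source and a tree of optimal paths can be found deterministically with $O(m\beta(m,n))$ comparisons.*

*Proof.* Keep only the lightest edge of each parallel bundle, using at most $m$ comparisons. We apply the gadget of Gorbachev [10] to the reversed graph. The source $s$ becomes a terminal with a payoff below all weights, and the draw payoff lies above all weights. Every other vertex belongs to Min. For each edge $e=(u,v)$ with $v\ne s$, add a Max vertex $x_e$, a terminal $z_e$ whose payoff is the weight $w(e)$, and the moves $(v,x_e)$, $(x_e,u)$, and $(x_e,z_e)$.

An original vertex $v$ lies in the attractor of the terminals with payoff at most $\lambda$ exactly when some $s$–$v$ path uses only weights at most $\lambda$. So $\operatorname{val}(v)$ is the bottleneck distance of $v$.

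The game has $O(\min\{m,n^2\})$ vertices and bounded average degree. Theorem 5.2 with $q=n$ and $j=\beta(m,n)$ finds all distances with
$$O(jm+n\log^{(j)}n)=O(m\beta(m,n))$$
comparisons.

Finally, use $2m$ comparisons to find the edges $e=(u,v)$ with $\max\{\operatorname{val}(u),w(e)\}\le\operatorname{val}(v)$. Every path from $s$ along these edges is optimal. They reach all vertices, since they include the tree built by the bottleneck version of Dijkstra's algorithm. A graph search along them gives the required tree. ∎

**AI Disclosure.** This paper, including its proofs, was produced by a large language model.
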